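\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sys}{\mathscr{P}}
\newcommand{\gr}{\mathscr{G}}
\newcommand{\reg}{\mathcal{S}_{\sys}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf\Large Output-Feedback Synchronization of Odd Collections Takes $N+\log_2N+O(1)$ Edges in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many edges are needed to synchronize $N$ identical linear time-invariant systems by static output coupling over a directed graph with real weights of either sign. It is shown that every synchronizable collection can be synchronized with $N+\lceil\log_2(N-1)\rceil$ edges, whose positions depend only on $N$. A third order single-input single-output (SISO) system is then exhibited that, for every odd $N\ge3$, is synchronizable but needs at least $N-2+\lceil\log_2(N+1)\rceil$ edges. The two bounds differ by at most two. An excess of order $\log N$ over a spanning tree is necessary for every SISO system whose synchronization region is nonempty, bounded, and at positive distance from the real axis.
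\end{abstract}

\section{Introduction}

Each edge of a synchronizing network stands for a sensor or a communication channel, and it is natural to ask how few of them will do. We study this question for $N\ge2$ copies of a real linear time-invariant system $\sys=(A,B,C)$,
\begin{equation}\label{eq:sys}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,
\end{equation}
under the static coupling
\begin{equation}\label{eq:ctr}
u_i=K\sum_{j=1}^N\sigma_{i,j}(y_j-y_i).
\end{equation}
The gain matrix $K$ and the weights $\sigma_{i,j}$ are real, and every nonzero weight counts as one edge. Following Xia and Scardovi \cite{XS}, the collection $\sys^N$ is called \emph{output-feedback synchronizable} (OFS) if some gain and weights make all differences $x_i-x_j$ tend to zero from all initial conditions. For such a collection, let $e(\sys,N)$ be the least number of edges with which this can be done.

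It is shown in \cite{XS} that the parity of $N$ matters. An even collection is OFS exactly when $\sys$ is stabilizable by static output feedback, while an odd collection can be OFS although $\sys$ is not stabilizable in this way. Hara, Kanno and Tanaka \cite{HKT} had found the corresponding phenomenon in cooperative stabilization. For output-feedback stabilizable systems a directed tree, with $N-1$ edges, is enough. For the other systems the interconnection matrix must have $N-1$ nonreal eigenvalues, and the graph must contain cycles. The design problem is left open in \cite{XS}, where the graphs come from a similarity transformation and their edges are not counted. The obvious sparse design spends one cycle on each conjugate pair of eigenvalues and has $3(N-1)/2$ edges (Example~\ref{ex:pairs}).

Several authors have designed directed graphs with a given spectrum. Directed trees are among the optimal networks of Nishikawa and Motter \cite{NM}, and banded graphs whose nonzero eigenvalues are all equal are studied in \cite{DEP}; these spectra are real. Parlangeli \cite{Par} allocates eigenvalues on trees with edges in both directions. Nicoletti et al.\ \cite{Nic} realize prescribed complex spectra by signed directed graphs. The theory of spectrally arbitrary patterns \cite{DJOD,MTD} is also close, but it counts diagonal entries, which cost no edge here. We know of no earlier construction with $N+o(N)$ edges for arbitrary complex spectra, and of no earlier proof that $e(\sys,N)-N$ can be unbounded.

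We show that a logarithmic number of cycles is sufficient and, in the worst case, necessary. Every OFS collection satisfies
\begin{equation}\label{eq:upper}
e(\sys,N)\le N+\lceil\log_2(N-1)\rceil
\end{equation}
(Corollary~\ref{cor:upper}). In the other direction, there is a single third order SISO system that, for every odd $N\ge3$, is OFS and satisfies
\begin{equation}\label{eq:lower}
e(\sys,N)\ge N-2+\lceil\log_2(N+1)\rceil
\end{equation}
(Theorem~\ref{thm:third}). For instance, the least number of edges for $1001$ copies of this system is $1009$, $1010$ or $1011$, whereas the obvious design uses $1500$. The logarithmic term also appears, with a constant depending on the system, for every SISO system whose synchronization region is nonempty, bounded, and at positive distance from the real axis (Theorem~\ref{thm:siso}). The bound \eqref{eq:upper} allows the weights to grow with $N$, and it fails if the effective weights $K\sigma_{i,j}$ must remain bounded (Proposition~\ref{prop:weights}).

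Section~\ref{sec:prelim} fixes the notation and states the results of \cite{XS} that we use. Section~\ref{sec:edges} bounds from above and below the number of edges needed to realize a spectrum. Section~\ref{sec:siso} applies the bounds to SISO systems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The spectrum of a square matrix $M$, as a multiset, is $\sigma\{M\}$. Roots and eigenvalues are counted with multiplicity. The space of real polynomials of degree at most $d$ is $\RR_d[z]$. We use repeatedly that the polynomials of degree $d$ with simple real roots form an open subset of $\RR_d[z]$, on which the roots vary continuously. The lower bounds involve the pair of half-strips
\[
\Omega:=\{s\in\CC \mid |\re s|\le1,\ |\im s|\ge5\}.
\]

\subsection{Graph theory}

A \emph{graph} $\gr$ has nodes $1,\dots,N$ and real weights $\sigma_{i,j}$, with $\sigma_{i,i}=0$. It has an edge from $i$ to $j$ when $\sigma_{i,j}\ne0$. A \emph{cycle} is a directed cycle without repeated nodes; two opposite edges form a cycle of length two. We call $\gr$ \emph{connected} if it is connected when directions are ignored.

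The \emph{interconnection matrix} $L_\gr$ has off-diagonal entries $-\sigma_{i,j}$ and zero row sums. The \emph{reduced interconnection matrix} $\tilde L_\gr$ represents the map induced by $L_\gr$ on $\RR^N$ modulo the constant vectors. Its spectrum is that of $L_\gr$ with one zero removed. If the eigenvalue zero of $L_\gr$ is simple, then $\gr$ is connected and has at least $N-1$ edges.

A \emph{flower} is a union of $p$ cycles, called \emph{petals}, which have one node in common, called the \emph{hub}, and are otherwise disjoint. A flower with $N$ nodes and $p$ petals has $N-1+p$ edges.

\subsection{Synchronizability}

We write $(\sys^N,K,\gr)$ for the network \eqref{eq:sys}, \eqref{eq:ctr}. The \emph{synchronization region}
\[
\reg(K):=\{s\in\CC\mid A-sBKC\text{ is Hurwitz}\}
\]
is open and invariant under conjugation. The following facts are Theorem~1, Lemma~1 and Theorem~3 of \cite{XS}; for the first, see also \cite{FM}.

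\begin{proposition}[\cite{XS}]\label{prop:XS}
\begin{enumerate}
\item[i)] The network $(\sys^N,K,\gr)$ synchronizes if and only if $\sigma\{\tilde L_\gr\}\subseteq\reg(K)$.
\item[ii)] For odd $N$, $\sys^N$ is OFS if and only if $\reg(K)\ne\emptyset$ for some $K$.
\item[iii)] For even $N$, $\sys^N$ is OFS if and only if $A-BKC$ is Hurwitz for some real $K$.
\end{enumerate}
\end{proposition}

If $A-BKC$ is Hurwitz, give weight one to the edges $(i,1)$, $i=2,\dots,N$. All eigenvalues of $\tilde L_\gr$ are then equal to one, so $e(\sys,N)\le N-1$. More edges can therefore be needed only for odd collections of systems that are not output-feedback stabilizable.

\section{Spectrum assignment and number of edges}\label{sec:edges}

We begin with the upper bound. Fix positive integers $\ell_1,\dots,\ell_p$ with sum $r$. For $h\in\RR_1[z]$, $c\in\RR^p$ and $f=(f_1,\dots,f_p)$ with $f_j\in\RR_{\ell_j}[z]$, put
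\begin{equation}\label{eq:Phi}
F:=\prod_{j=1}^pf_j,\qquad
\Phi(h,c,f):=hF+\sum_{j=1}^pc_j\prod_{i\ne j}f_i\ \in\RR_{r+1}[z].
\end{equation}
As we shall see, the characteristic polynomial of a flower has this form, and the roots of $f_j$ are weights along the $j$th petal. The difficulty is that these roots must be real.

We deal with it by perturbing a point at which $\Phi$ is constant, so that all its roots are at infinity. Perturbing one special realization and then rescaling is the idea behind the nilpotent--Jacobian method \cite{DJOD}, and behind pole placement near a degenerate compensator \cite{LK,Wang}. Our task is to find a suitable point with $p$ small.

\begin{definition}
A \emph{seed} of size $r$ with $p$ petals is a choice of $\ell_1,\dots,\ell_p$ with sum $r$, together with a point $(0,c,f)$ at which
\begin{enumerate}
\item[i)] $F$ has degree $r$ and simple real roots;
\item[ii)] $\Phi$ is a nonzero constant polynomial;
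\item[iii)] the derivative of $\Phi$ with respect to $(h,c,f)$ is onto $\RR_{r+1}[z]$.
\end{enumerate}
\end{definition}

Since $\Phi(\kappa h,\kappa c,f)=\kappa\Phi(h,c,f)$, a seed can be normalized so that $\Phi=1$. Evaluating $\Phi$ at a root of $f_j$ shows that $c_j\ne0$ for every $j$.

The next lemma nearly quadruples the size of a seed at the cost of two petals. It uses a polynomial variant of the classical Egyptian fraction identity $\frac1g=\frac1{g+u}+\frac1{g+v}$, valid when $uv=g^2$.

\begin{lemma}\label{lem:step}
If there is a seed of size $r$ with $p$ petals, then for each integer $0\le k\le r$ there is a seed of size $4r-k$ with $p+2$ petals.
\end{lemma}

\begin{proof}
Normalize the given seed, and let $G$ be the value of $F$ at it. Choose $a>0$ so small that $G-a$ and $G+a$ have simple real roots. Then $G^2-a^2$ has $2r$ simple real roots, none of which is a root of $G$. Factor it over $\RR$ as $U_0V_0$, with $\deg U_0=k$ and $\deg V_0=2r-k$. For $\eta>0$, let $U=\eta U_0$ and $V=V_0/\eta$. The polynomials $U,V,G$ are pairwise coprime. Append to the seed
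\[
f_{p+1}=G+U,\qquad f_{p+2}=G+V,\qquad c_{p+1}=c_{p+2}=-1,
\]
with $\ell_{p+1}=r$ and $\ell_{p+2}=2r-k$. We verify the three conditions for small $\eta$.

i): The polynomial $f_{p+1}=G+\eta U_0$ has degree $r$ and simple real roots close to those of $G$, and it is coprime to $G$. The polynomial
\[
Uf_{p+2}=G^2-a^2+\eta GU_0
\]
has degree $2r$ and simple real roots close to those of $G^2-a^2$. Hence $f_{p+2}$ has degree $2r-k$ and simple real roots, all different from the roots of $G$ and $f_{p+1}$.

ii): With $c_{p+1}=c_{p+2}=-1$ held fixed, the map \eqref{eq:Phi} for the enlarged data is
\[
\hat\Phi=f_{p+1}f_{p+2}\,\Phi-(f_{p+1}+f_{p+2})F .
\]
Its value at the new point is
\[
(G+U)(G+V)-(2G+U+V)G=UV-G^2=-a^2 .
\]

iii): Its first variation at the new point is
\[
\delta\hat\Phi=f_{p+1}f_{p+2}\,\delta\Phi-(f_{p+1}+f_{p+2})\,\delta F+V\delta f_{p+1}+U\delta f_{p+2}.
\]
Given $T\in\RR_{4r-k+1}[z]$, divide it as $T=f_{p+1}f_{p+2}Q+R$, with $\deg Q\le r+1$ and $\deg R<3r-k$. Choose a variation of the old variables for which $\delta\Phi=Q$. It produces some $\delta F\in\RR_r[z]$. It remains to solve
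\[
V\delta f_{p+1}+U\delta f_{p+2}=R_1,\qquad R_1:=R+(f_{p+1}+f_{p+2})\,\delta F,
\]
where $\deg R_1\le3r-k$ because $k\le r$. Since $U$ is invertible modulo $V$, there is a $\delta f_{p+2}$ of degree less than $2r-k$ such that $V$ divides $R_1-U\delta f_{p+2}$. This difference has degree at most $3r-k$. The quotient thus belongs to $\RR_r[z]$, and we take it as $\delta f_{p+1}$.
\end{proof}

\begin{lemma}\label{lem:seed}
For every $r\ge1$ there is a seed of size $r$ with $\lceil\log_2r\rceil+1$ petals.
\end{lemma}

\begin{proof}
If all the $f_j$ have degree one and are pairwise coprime, then by partial fractions $(h,c)\mapsto\Phi$ is a linear bijection onto $\RR_{r+1}[z]$. The preimage of $1$ has $h=0$. This gives a seed with $r$ petals, and settles $r=1,2$.

For $r=5$, let $f_1,f_2,f_3$ be the monic linear factors of $G=z^3-7z$, and let $f_4=(z-1)(z-2)$. Choose $c_1,c_2,c_3$ so that $\sum_{j\le3}c_j/f_j=(z+3)/G$, and let $c_4=-1$. Then $F$ has simple real roots and $\Phi=(z+3)f_4-G=6$. Variations of $h,c_1,c_2,c_3$ give the space $f_4\RR_4[z]$, and variations of $f_4$ give $(z+3)\RR_2[z]$. As $z+3$ and $f_4$ are coprime, these two spaces span $\RR_6[z]$.

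For the remaining values of $r$ we use induction. Let $r'=\lceil r/4\rceil$ and $k=4r'-r\in\{0,1,2,3\}$. We have $k\le r'$: this is checked directly for $r=3,4,6,7,8$, and $r'\ge3$ for $r\ge9$. Moreover $\lceil\log_2r'\rceil=\lceil\log_2r\rceil-2$. Lemma~\ref{lem:step}, applied to the seed of size $r'$, completes the proof.
\end{proof}

We can now assign any spectrum on one fixed set of edges.

\begin{theorem}\label{thm:assign}
For every $N\ge2$ there is a flower with $N$ nodes and $N+\lceil\log_2(N-1)\rceil$ edges with the following property. For every real monic polynomial $\chi$ of degree $N$ with $\chi(0)=0$, its edges can be given nonzero real weights such that $\det(zI_N-L_\gr)=\chi(z)$.
\end{theorem}

\begin{proof}
Take the normalized seed of size $r=N-1$ given by Lemma~\ref{lem:seed}. Consider the flower whose $j$th petal has $\ell_j$ nodes besides the hub. It has the stated number of edges.

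Choose $M>0$ and a neighborhood of the seed in which every $c_j$ is nonzero and every $f_j$ has degree $\ell_j$ and all its roots in $[-M,M]$. By the submersion theorem, the image of this neighborhood under $\Phi$ contains a neighborhood of $1$ in $\RR_N[z]$. Fix $x>0$ with $\chi(x)\ne0$. The polynomial $\chi(x+\epsilon z)/\chi(x)$ tends to $1$ as $\epsilon\to0$. Hence, for some $0<\epsilon<x/M$, it equals $\Phi(h,c,f)$ at a point of the chosen neighborhood.

Replace $z$ by $(z-x)/\epsilon$ and make the factors monic. Since $\chi$ is monic of degree $r+1$, the result has the form
\begin{equation}\label{eq:target}
\chi(z)=\prod_{j=1}^pP_j(z)\,\Bigl(z-b_0+\sum_{j=1}^p\frac{b_j}{P_j(z)}\Bigr),\qquad P_j(z)=\prod_{i=1}^{\ell_j}(z-d_{j,i}).
\end{equation}
Here $b_0,\dots,b_p$ are real, $b_1,\dots,b_p$ are nonzero, and $d_{j,i}\ge x-\epsilon M>0$. Put $w_j=b_j/P_j(0)$. Evaluating \eqref{eq:target} at zero gives $b_0=\sum_jw_j$.

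Give weight $w_j$ to the edge from the hub to the first node of petal $j$, and weight $d_{j,i}$ to the edge that leaves the $i$th node of that petal. The block of $zI_N-L_\gr$ on these $\ell_j$ nodes is triangular, with determinant $P_j(z)$. To compute the Schur complement at the hub, we solve the equations given by their rows,
\[
(z-d_{j,i})\xi_i+d_{j,i}\,\xi_{i+1}=0,\qquad i=1,\dots,\ell_j,
\]
where $\xi_{\ell_j+1}=1$ is the value at the hub. This gives $\xi_1=P_j(0)/P_j(z)$. Therefore
\[
\det(zI_N-L_\gr)=\prod_{j=1}^pP_j(z)\,\Bigl(z-\sum_{j=1}^pw_j+\sum_{j=1}^p\frac{w_jP_j(0)}{P_j(z)}\Bigr)=\chi(z).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:upper}
If $(\sys^N,K,\gr)$ synchronizes, then so does $(\sys^N,K,\gr')$, where $\gr'$ is the flower of Theorem~\ref{thm:assign} with suitable weights. In particular, every OFS collection satisfies \eqref{eq:upper}.
\end{corollary}

\begin{proof}
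Apply Theorem~\ref{thm:assign} to $\chi(z)=\det(zI_N-L_\gr)$, and use Proposition~\ref{prop:XS}~i).
\end{proof}

The petals of our flowers grow geometrically. We now show that no graph with reduced spectrum in $\Omega$ can save edges by letting its cycles grow faster. As in the classical proof of Newton's inequalities \cite{HLP}, we isolate the leading coefficients of the characteristic polynomial by differentiating. Two lemmas are needed: the first produces nonreal roots of high derivatives, and the second attributes them to short cycles.

\begin{lemma}\label{lem:deriv}
Let $N=2\rho+1\ge3$ and $\chi(z)=zP(z)$, where $P$ is real and monic of degree $2\rho$ and has all its roots in $\Omega$. If $k$ is even and $2\le k\le(N+1)/2$, then $\chi^{(N-k)}$ has no real root.
\end{lemma}

\begin{proof}
We first claim that, in a product of $\rho$ real quadratics
\begin{equation}\label{eq:quad}
y^2+\alpha y+\gamma,\qquad|\alpha|\le6,\quad\gamma>18,
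\end{equation}
the coefficients of $1,y^2,\dots,y^{2\rho}$ are positive. Let $u_\pm(y)=y^2\pm6y+18$. Then
\[
y^2+\alpha y+\gamma=\frac{6+\alpha}{12}\,u_++\frac{6-\alpha}{12}\,u_-+(\gamma-18).
\]
The product is therefore a nonnegative combination of the polynomials $u_+^\mu u_-^\nu$. Since $u_+u_-=y^4+324$ and $u_-(y)=u_+(-y)$, each of these has nonnegative coefficients at all even powers. For each $0\le l\le\rho$, some term with $\mu+\nu=l$ has positive weight, and that term is monic of degree $2l$. The claim follows.

Let $j=N-k$, so that $j$ is odd and $j\ge\rho$. By the Gauss--Lucas theorem, any real root of $\chi^{(j)}$ lies in $[-1,1]$. Fix $x$ in this interval. Write $P=Q_1\cdots Q_\rho$, where $Q_i(z)=(z-a_i)^2+b_i^2$ with $|a_i|\le1$ and $b_i\ge5$. Put $\theta=\rho x/j$, so that $|\theta|\le1$. The product rule gives
\[
\chi^{(j)}(x)=j\Bigl(P+\frac xjP'\Bigr)^{(j-1)}(x),\qquad
P+\frac xjP'=\frac1\rho\sum_{i=1}^\rho(Q_i+\theta Q_i')\prod_{l\ne i}Q_l,
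\]
where $x/j$ is treated as a constant. As polynomials in $y$, both $Q_l(x+y)$ and
\[
(Q_i+\theta Q_i')(x+y)=(y+x-a_i+\theta)^2+b_i^2-\theta^2
\]
have the form \eqref{eq:quad}. Since $j-1$ is even and at most $2\rho$, the claim gives $\chi^{(j)}(x)>0$.
\end{proof}

\begin{lemma}\label{lem:cycles}
Let $\psi$ be a real polynomial of degree $d\ge1$, let $\chi$ be the characteristic polynomial of $\psi(L_\gr)$, and let $1\le k\le N$. The number of nonreal roots of $\chi^{(N-k)}$ is at most the number of nodes of $\gr$ that lie on cycles of length at most $dk$.
\end{lemma}

\begin{proof}
Let $v$ be the number of these nodes. Form $L'$ from $L_\gr$ by setting to zero each off-diagonal entry whose edge lies on no cycle of length at most $dk$. The diagonal is left unchanged. Each of the other $N-v$ nodes has no off-diagonal entry in its row or column of $L'$. Hence $L'$, and with it $\psi(L')$, has at most $v$ nonreal eigenvalues.

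The trace of $L_\gr^{\,j}$ is the sum of the products $[L_\gr]_{i_1,i_2}\cdots[L_\gr]_{i_j,i_1}$. The off-diagonal factors of a nonzero product form a closed walk of length at most $j$, and every edge of such a walk lies on a cycle of length at most $j$. Thus $\tr L_\gr^{\,j}=\tr (L')^j$ for $j\le dk$, and consequently
\[
\tr\bigl(\psi(L_\gr)^j\bigr)=\tr\bigl(\psi(L')^j\bigr),\qquad j=1,\dots,k.
\]
By Newton's identities, the characteristic polynomials of $\psi(L_\gr)$ and $\psi(L')$ have the same coefficients at $z^N,\dots,z^{N-k}$. They therefore have the same derivative of order $N-k$. By Rolle's theorem, differentiating a real polynomial does not increase its number of nonreal roots.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\gr$ have $N\ge2$ nodes. Suppose that a real polynomial $\psi$ of degree $d\ge1$, with $\psi(0)=0$, maps $\sigma\{\tilde L_\gr\}$ into $\Omega$. Then $\gr$ has at least
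\[
N-1+\Bigl\lceil\log_{d+1}\frac{N+1}2\Bigr\rceil
\]
edges.
\end{theorem}

\begin{proof}
The matrix $\tilde L_\gr$ has no real eigenvalue. Hence $N$ is odd, $\gr$ is connected, and the only real eigenvalue of $L_\gr$ is a simple zero. Order the nodes by strongly connected components, so that $L_\gr$ is block triangular. A node that lies on no cycle gives a real diagonal block of size one. Thus at least $N-1$ nodes lie on cycles.

We select cycles one at a time. Let $v_j$ be the number of nodes covered by the first $j$ of them, with $v_0=0$. As long as $v_j<N-1$, there is a cycle that contains at least one and at most $d(v_j+2)$ uncovered nodes. There are two cases.
\begin{enumerate}
\item ($N\le2v_j+2$): Some uncovered node lies on a cycle, and there are only $N-v_j\le v_j+2$ uncovered nodes in all.
\item ($N\ge2v_j+3$): Let $k$ be the even one of $v_j+1$ and $v_j+2$. Then $2\le k\le(N+1)/2$. Lemma~\ref{lem:deriv} applies to the characteristic polynomial $\chi$ of $\psi(L_\gr)$, so $\chi^{(N-k)}$ has $k$ nonreal roots. By Lemma~\ref{lem:cycles}, at least $k>v_j$ nodes lie on cycles of length at most $dk\le d(v_j+2)$. One of these nodes is uncovered.
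\end{enumerate}
Selecting such a cycle gives $v_{j+1}+2\le(d+1)(v_j+2)$. If the process stops after $p$ steps, then
\[
N+1\le v_p+2\le2(d+1)^p .
\]

Each selected cycle has an edge that belongs to no earlier one, namely an edge at a newly covered node. Delete these $p$ edges in reverse order. Each edge lies on a cycle that is still intact when it is deleted, so the graph remains connected. Hence $\gr$ has at least $N-1+p$ edges.
\end{proof}

Taking $\psi(z)=z$ shows that, for odd $N$, no graph with fewer than $N-2+\lceil\log_2(N+1)\rceil$ edges has a reduced spectrum in $\Omega$. For odd $N$, Theorem~\ref{thm:assign} can thus be improved by at most two edges.

\section{SISO Systems}\label{sec:siso}

In this section $\sys$ is a minimal realization of a nonzero strictly proper transfer function $H(\lambda)=E(\lambda)/D(\lambda)$, with $E$ and $D$ coprime. The gain $K$ is a scalar, and $s\in\reg(1)$ exactly when $D+sE$ is a Hurwitz polynomial. By Proposition~\ref{prop:XS}, the network synchronizes if and only if
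\begin{equation}\label{eq:siso}
K\sigma\{\tilde L_\gr\}\subseteq\reg(1).
\end{equation}

\begin{theorem}\label{thm:siso}
Suppose that $\reg(1)$ is nonempty and that its closure is compact and disjoint from $\RR$. There is a constant $\kappa>0$, depending only on $\sys$, such that for every odd $N\ge3$ the collection $\sys^N$ is OFS and
\[
N-1+\kappa\log_2\frac{N+1}2\le e(\sys,N)\le N+\lceil\log_2(N-1)\rceil .
\]
\end{theorem}

\begin{proof}
Synchronizability and the upper bound follow from Proposition~\ref{prop:XS}~ii) and Corollary~\ref{cor:upper}.

There is a closed disc $\Delta$ in the open upper half-plane such that $\reg(1)\subseteq\Delta\cup\Delta^*$, where $\Delta^*$ is the conjugate disc. The compact set $\Delta\cup\Delta^*\cup\{0\}$ has connected complement. By Runge's theorem, some polynomial $\psi_0$ is within $1/2$ of $6\ii$ on $\Delta$, of $-6\ii$ on $\Delta^*$, and of $0$ at the origin. Replacing $\psi_0(z)$ by $\frac12\bigl(\psi_0(z)+\overline{\psi_0(\bar z)}\bigr)$ makes it real and preserves these estimates. Then $\psi=\psi_0-\psi_0(0)$ vanishes at zero and maps $\reg(1)$ into $\Omega$. Let $d$ be its degree.

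If \eqref{eq:siso} holds, then $K\ne0$, and Theorem~\ref{thm:lower} applies to the polynomial $\psi(Kz)$. This gives the lower bound with $\kappa=1/\log_2(d+1)$.
\end{proof}

\begin{example}
Suppose that $H$ has zeros $0<\lambda_1<\lambda_2\le\infty$ with an odd number of real poles between them, so that the parity-interlacing property fails. For every real $s$, the polynomial $D+sE$ changes sign on $(\lambda_1,\lambda_2)$. It thus has a root in the open right half-plane, and this remains true for nearby complex $s$. For large $|s|$ it has a root close to $\lambda_1$. The closure of $\reg(1)$ is therefore compact and disjoint from $\RR$, and Theorem~\ref{thm:siso} applies whenever $\reg(1)\ne\emptyset$. This covers the system
\[
H(\lambda)=\frac{(\lambda+2)(\lambda-0.2)}{(\lambda+4)(\lambda+1)(\lambda-2)},
\]
which is used in \cite[Example~3]{XS} to separate synchronizability from stabilizability.
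\end{example}

\subsection{A third order system and the size of the weights}

To obtain the constant $\kappa=1$, we need a synchronization region that lies in $\Omega$ itself. For SISO systems of order at most two, synchronizability implies output-feedback stabilizability \cite[Section~4]{XS}, and $N-1$ edges suffice. The following SISO system therefore has the lowest possible order.

\begin{theorem}\label{thm:third}
Let $\sys$ be a minimal realization of
\begin{equation}\label{eq:H}
H(\lambda)=\frac{\lambda(\lambda+1)}{(\lambda-1)(\lambda+2)(2\lambda+1)} .
\end{equation}
For every odd $N\ge3$, the collection $\sys^N$ is OFS and
\[
N-2+\lceil\log_2(N+1)\rceil\le e(\sys,N)\le N+\lceil\log_2(N-1)\rceil .
\]
\end{theorem}

\begin{proof}
We show that $6\ii\in\reg(1)\subseteq\Omega$. The cubic $D+sE$ never vanishes at $0$ or $-1$. Under the substitution $w=(1-\lambda)/(1+\lambda)$, the equation $D(\lambda)+sE(\lambda)=0$ becomes
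\[
s=2\Bigl(\frac1\lambda-\lambda\Bigr)+\frac{1-\lambda}{1+\lambda}=\frac{8w}{1-w^2}+w=:\varphi(w).
\]
A root with $\re\lambda\ge0$ corresponds to a solution with $|w|\le1$ and $w\ne\pm1$. An imaginary root corresponds to such a solution with $|w|=1$.

On the unit circle,
\[
\varphi(e^{\ii\theta})=\cos\theta+\ii\Bigl(\sin\theta+\frac4{\sin\theta}\Bigr)\in\Omega .
\]
So $D+sE$ has no imaginary root when $s\notin\Omega$. Its leading coefficient does not depend on $s$, and $\CC\setminus\Omega$ is connected. The number of its roots in the open right half-plane is therefore constant on $\CC\setminus\Omega$. At $s=0$ this number is one, and hence $\reg(1)\subseteq\Omega$.

Next,
\[
\re\varphi(w)=\Bigl(1+\frac{8(1-|w|^2)}{|1-w^2|^2}\Bigr)\re w .
\]
If $|w|\le1$ and $\varphi(w)$ is imaginary, it follows that $w=\ii\tau$ with $\tau\in[-1,1]$. In that case $|\varphi(w)|=|8\tau/(1+\tau^2)+\tau|\le5$. The equation $\varphi(w)=6\ii$ thus has no solution in the closed unit disc, and $6\ii\in\reg(1)$.

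By Proposition~\ref{prop:XS}~ii), $\sys^N$ is OFS, and Corollary~\ref{cor:upper} gives the upper bound. If \eqref{eq:siso} holds, then $K\ne0$, and Theorem~\ref{thm:lower} with $\psi(z)=Kz$ and $d=1$ gives the lower bound.
\end{proof}

The same system shows that networks as sparse as those of Corollary~\ref{cor:upper} may require large weights.

\begin{proposition}\label{prop:weights}
Let $\sys$ be a minimal realization of \eqref{eq:H}. Suppose that $(\sys^N,K,\gr)$ synchronizes, that $\gr$ has $N-1+p$ edges, and that $|K\sigma_{i,j}|\le W$ for all $i,j$. Then $pW^2\ge12(N-1)$.
\end{proposition}

\begin{proof}
The eigenvalues of $K\tilde L_\gr$ lie in $\Omega$, so $\gr$ is connected. Deleting one edge from each cycle of length two keeps it connected, so there are at most $p$ such cycles. Since $\re(s^2)\le-24$ on $\Omega$,
\[
-24(N-1)\ge\tr\bigl((KL_\gr)^2\bigr)=K^2\sum_i[L_\gr]_{i,i}^2+2K^2\sum_{i<j}\sigma_{i,j}\sigma_{j,i}\ge-2pW^2.\qedhere
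\]
\end{proof}

With bounded weights, this system therefore needs an excess of edges that is linear in $N$. A linear excess is also enough.

\begin{example}\label{ex:pairs}
Let $N$ be odd and let $s\in\reg(K)$. Split the nodes $2,\dots,N$ into pairs $(i,j)$, and for each pair set
\[
\sigma_{i,1}=|s|^2,\qquad\sigma_{i,j}=-|s-1|^2,\qquad\sigma_{j,i}=1 .
\]
Each pair gives a diagonal block of the block triangular matrix $L_\gr$, with trace $2\re s$ and determinant $|s|^2$. Its eigenvalues are $s$ and $\bar s$. The network thus synchronizes with at most $3(N-1)/2$ edges, and its weights do not depend on $N$. For \eqref{eq:H}, the choice $K=1$, $s=6\ii$ gives the weights $36$, $-37$ and $1$.
\end{example}

\section{Conclusions}

Systems that are synchronizable without being output-feedback stabilizable cannot be synchronized over a tree. With unrestricted real weights, $\log_2N+O(1)$ additional edges always suffice, and one third order system needs that many for every odd $N$. With bounded weights, the same system needs a number of additional edges proportional to $N$.

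Our bounds leave at most three possible values for the worst case at each odd $N$, and we have not determined which one is correct. The weights in Theorem~\ref{thm:assign} come from a local argument that gives no estimate of their size. It remains open whether the trade-off in Proposition~\ref{prop:weights} can be attained, up to a constant factor, when the excess is logarithmic.

\end{document}
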